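# Efficient estimation of the survival and random-effects parameters in joint models for left-truncated and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort studies with longitudinal covariates often enroll only subjects who have survived to an entry time. For such data, Su and Wang (2012) proposed a modified joint likelihood. They stated that it estimates the survival parameters consistently and the regression coefficient efficiently, and that the distribution of the random effects cannot be identified. We show that their estimator can be inconsistent under their own conditions. For Gaussian random effects that include an intercept and affect survival, we then construct a regularized one-step estimator. It is asymptotically normal and semiparametrically efficient for the whole Euclidean parameter, including the population mean and covariance of the random effects. This holds even if nobody is observed during an initial period, and the entry distribution needs no atom. The estimator is efficient for every linear functional that admits a regular estimator, and it recovers the cumulative baseline hazard from time zero at a nearly parametric rate.

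## 1. Introduction

A biomarker that predicts survival is usually measured at a few visits and with error. Wulfsohn and Tsiatis (1997) handled this by linking a linear mixed model to a Cox model through shared random effects. For right-censored data, Zeng and Cai (2005) proved that the nonparametric maximum likelihood estimator in such models is asymptotically normal and efficient. Their proof rests on a bounded inverse of the information operator.

Delayed entry leads to left-truncated and right-censored (LTRC) data. The random effects of enrolled subjects then no longer follow their population law. Su and Wang (2012) derived the exact conditional likelihood, but maximized a simpler one that uses the population law in place of the law among survivors. Their Theorems 1 and 2 assert consistency and asymptotic normality for the survival parameters and the error variance, and efficiency for the regression coefficient. They assume bounded relative risks, which excludes Gaussian random effects, and an atom at the earliest entry time. They regard the random-effects parameter as unidentifiable.

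Crowther et al. (2016) and van den Hout and Muniz-Terrera (2016) later fitted joint models with delayed entry and finite-dimensional baseline hazards. In related frailty models, van den Berg and Drepper (2016) and Böhnstedt et al. (2023) documented the bias caused by ignoring selection on the frailty, and Eriksson, Martinussen and Scheike (2015) gave large-sample theory for clustered data. We know of no valid efficiency theorem for the semiparametric joint model under LTRC.

The main obstacle is that the likelihood involves the hazard at times when few or no subjects are under observation. If nobody enters before some $\tau_1>0$, the hazard on $[0,\tau_1]$ appears only through a Laplace transform inside the distribution of a latent variable. The information operator then has no bounded inverse.

We prove that efficient estimation is nevertheless possible. Our theorem covers the regression coefficient, the error variance and the random-effects parameters, with neither bounded relative risks nor an atom in the entry distribution. A different estimator is needed, because the consistency theorem of Su and Wang is false as stated.

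Several of our tools are borrowed. We eliminate the unobserved hazard by an integration by parts of the kind used in score matching and Stein's method of moments [Hyvärinen (2005), Fischer, Gaunt and Swan (2023)]. Measurement error is removed by the corrections of Stefanski (1989) and Nakamura (1992). One-step estimation with sample splitting follows Schick (1986) and Klaassen (1987). A regularized approximation to an influence function, with no rate of approximation required, appears in Hirshberg and Wager (2021). Recovery of a Gaussian law under unknown truncation, without measurement error, is studied by Kontonis, Tzamos and Zampetakis (2019).

Section 2 describes the model and the two likelihoods. Section 3 gives the estimator and the main theorems. Section 4 contains examples and impossibility results, and Section 5 a discussion. Proofs are in the Appendix.

## 2. Joint modeling with delayed entry

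### 2.1. The model

A member of the population has a random effect $A^*\in\mathbb R^q$ with $N(\mu,\Sigma)$ density $\varphi_{\mu,\Sigma}$. Given $A^*$, the survival time $Y^*$ has hazard
$$\lambda(t)\exp\{\beta\, g(t)\cdot A^*\},\qquad 0\le t\le\tau,$$
where $g$ is known. Write $\Lambda(t)=\int_0^t\lambda$. A visit at time $s_j$ yields $W_j=g(s_j)\cdot A^*+\varepsilon_j$. The errors are independent $N(0,\sigma^2)$ variables, independent of $(A^*,Y^*)$.

The *design* $D=(T,C,s_1,\dots,s_K)$ consists of an entry time, a censoring time and planned visits, with $0\le T<C\le\tau$ and $s_j\in[0,C]$. Visits before entry are allowed but not needed. In the population, the design is independent of $(A^*,Y^*)$ and the errors. A subject is enrolled if $Y^*\ge T$.

Thus an enrolled subject has a design with some unknown law $Q$. Given $D$, the subject's pair $(A,Y)$ is distributed as $(A^*,Y^*)$ given $Y^*\ge T$. The observation $O$ consists of $T$, $Z=Y\wedge C$, $\Delta=1(Y\le C)$, the visit times $s_j\le Z$, and the vector $W$ of measurements at those visits. We observe $n$ independent copies.

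The parameter is $\theta=(\gamma,\lambda)$, with $\gamma=(\beta,\sigma^2,\mu,\Sigma)\in\mathbb R^p$ and true value $\theta_0$. Put $G(t)=Q(T\le t)$ and $\tau_1=\inf\{t:G(t)>0\}$.

### 2.2. The conditional and the modified likelihood

For an integrable function $h$, let
$$F_h(t,z)=\int_0^te^{g(u)\cdot z}h(u)\,du,\qquad S_\theta(t)=\int e^{-F_\lambda(t,\beta a)}\varphi_{\mu,\Sigma}(a)\,da .$$
Since $S_\theta(\tau)>0$, the law $Q$ varies freely of $\theta$. Apart from a term involving only $Q$, the log-likelihood is $\ell_\theta=\Delta\log\lambda(Z)+m_\theta$, where
$$m_\theta=\log\int e^{\Delta\beta g(Z)\cdot a-F_\lambda(Z,\beta a)}f_\sigma(W\mid a)\varphi_{\mu,\Sigma}(a)\,da-\log S_\theta(T)\tag{2.1}$$
and $f_\sigma(W\mid a)$ is the normal density of the measurements.

The modified likelihood of Su and Wang replaces the density of $A^*$ given $Y^*\ge T$ by the density of $A^*$. They call its maximizer the NPMMLE.

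**Proposition 1.** *Let $q=1$, $g\equiv1$, $\beta_0=\sigma_0^2=1$, $\lambda_0\equiv1$ and $C=\tau=2$. Let $T$ take the values $0$ and $1$, both with positive probability, and take two measurements at entry. Model the density of $A^*$ as proportional to $e^{\vartheta a}$ on $[0,1]$, with $\vartheta\in[-1,1]$ and $\vartheta_0=0$. Conditions C1–C6 of Su and Wang (2012) hold, but the NPMMLE of $(\beta,\sigma^2,\Lambda)$ is not consistent, with the supremum norm used for $\Lambda$.*

The gap in their argument is in their Lemma A.1. Modifying the likelihood removes two centered terms from the scores, but it also changes the posterior law under which the remaining terms are computed. We therefore work with (2.1).

## 3. A one-step procedure and its asymptotic properties

Fix an integer $r\ge1$ and let $H^r$ be the $L^2$-Sobolev space of order $r$ on $[0,\tau]$. Give $\mathcal H=\mathbb R^p\times H^r$ its inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The parameter set is
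$$\Theta=\Gamma\times\{\lambda:\|\lambda\|_{H^r}\le M,\ \lambda\ge1/M\},$$
where $\Gamma$ is a compact convex set on which $\sigma^2>0$ and $\Sigma$ is positive definite. Dots denote directional derivatives. The score in the direction $v=(b,h)\in\mathcal H$ is
$$B_\theta v=\Delta h(Z)/\lambda(Z)+\dot m_\theta(v),\qquad B=B_{\theta_0}.$$
Let $e_\theta(u)=E_\theta\{e^{\beta g(u)\cdot A}\mid O\}$.

Take $n$ even and split the sample into halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. For $j=1,2$, let $\tilde\theta_j=(\tilde\gamma_j,\tilde\lambda_j)$ maximize $\mathbb P_j\ell_\theta$ over $\Theta$. Estimate the information by
$$\hat I_j(v,v')=\int_0^\tau\frac{hh'\,\hat y_j}{\tilde\lambda_j}\,du-\mathbb P_j\ddot m_{\tilde\theta_j}(v,v'),\qquad \hat y_j(u)=\mathbb P_j\{1(T\le u\le Z)e_{\tilde\theta_j}(u)\}.$$
Define $\hat\theta_j$ by the linear equation
$$\hat I_j(v,\hat\theta_j-\tilde\theta_j)+n^{-1}\langle v,\hat\theta_j-\tilde\theta_j\rangle=\mathbb P_{3-j}B_{\tilde\theta_j}v\quad\text{for all }v\in\mathcal H.\tag{3.1}$$
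The form on the left is coercive with probability tending to one. When it is not, set $\hat\theta_j=\tilde\theta_j$. The estimator is $\hat\theta=(\hat\gamma,\hat\lambda)=(\hat\theta_1+\hat\theta_2)/2$, with $\hat\Lambda(t)=\int_0^t\hat\lambda$.

We use four conditions.

- **(A1)** $\theta_0$ is an interior point of $\Theta$ in $\mathcal H$, and $\beta_0\ne0$.
- **(A2)** $g$ is bounded and Borel measurable, its first component equals $1$, and $K$ is bounded.
- **(A3)** With positive probability, $K>q$ and $g(s_1),\dots,g(s_K)$ span $\mathbb R^q$.
- **(A4)** There are $c_0>0$ and $0\le\kappa<4r-1$ such that, for $\tau_1<t\le\tau$,
$$Q(T\le t\le C)\ge c_0G(t),\qquad G(t)\ge c_0(t-\tau_1)^\kappa .$$

Condition (A4) holds if a positive fraction of subjects is followed from $\tau_1$ to $\tau$, which is how Su and Wang use their condition C3. It also allows continuous entry times.

**Theorem 1 (Consistency).** *Under (A1)–(A4), $\hat\gamma\to\gamma_0$ in probability. For every $\epsilon>0$ and every $t_0$ with $G(t_0)>0$,*
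$$\sup_{t_0\le t\le\tau}|\hat\Lambda(t)-\Lambda_0(t)|=O_p(n^{-1/2+\epsilon}).$$
*If $g$ is one-to-one on $[0,\tau_1]$, then also $\sup_{[0,\tau]}|\tilde\lambda_j-\lambda_0|\to0$ in probability.*

Here $\Lambda_0$ is accumulated from time zero, so it includes the period before anyone enters.

Write $P$ for expectation under the truth and $\|\cdot\|_2$ for the $L^2(P)$ norm. Call a continuous linear functional $c$ on $\mathcal H$ *differentiable* if $|c(v)|$ is bounded by a constant times $\|Bv\|_2$. In that case $c(v)=P(\psi_cBv)$ for a unique $\psi_c$ in the closure of the range of $B$.

Scores for $Q$ are orthogonal to this range, because $P(Bv\mid D)=0$. Hence $\psi_c$ is the efficient influence function, and an estimator with this influence function is regular and efficient. A functional that is not differentiable has no regular $\sqrt n$-consistent estimator. For these two facts, see van der Vaart (1998), Lemma 25.23 and Theorem 25.32.

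**Theorem 2 (Asymptotic normality and efficiency).** *Assume (A1)–(A4).*

*(i) For every differentiable $c$,*
$$\sqrt n\,c(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_c(O_i)+o_p(1).$$
*If $\hat v_c$ solves $\hat I_1(\hat v_c,\cdot)+n^{-1}\langle\hat v_c,\cdot\rangle=c$, then $c(\hat v_c)\to P\psi_c^2$ in probability.*

*(ii) The efficient information matrix $I_{\rm eff}$ for $\gamma=(\beta,\sigma^2,\mu,\Sigma)$ is nonsingular. The estimator $\hat\gamma$ is regular and efficient, and*
$$\sqrt n(\hat\gamma-\gamma_0)\rightsquigarrow N(0,I_{\rm eff}^{-1}).$$

*(iii) Let $t_0<t_1$. Suppose that, with positive probability, $T\le t_0$, $C\ge t_1$ and $\{g(s_j):s_j\le t_0\}$ spans $\mathbb R^q$. Then $\Lambda(t)-\Lambda(t_0)$ is differentiable for $t\in[t_0,t_1]$. The process $\sqrt n\int_{t_0}^t(\hat\lambda-\lambda_0)$ converges weakly in $C[t_0,t_1]$, jointly with (ii), to a centered Gaussian process with the efficient covariance.*

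*(iv) Suppose that $\tau_1=0$, and that either $G(0)>0$ or $g$ is infinitely differentiable on some interval $[0,u_0]$ with $u_0>0$. Whenever $G(t_0)>0$, the conclusions of (iii) hold for $\Lambda(t)$ and $\sqrt n(\hat\Lambda-\Lambda_0)$ on $[t_0,\tau]$.*

Part (i) also supplies consistent standard errors without resampling.

## 4. Examples and limits

*Continuous entry.* Let $g(t)=(1,t)$, let the entry time and the time from entry to drop-out be exponential, and stop the study at $\tau$. Suppose that three distinct visits occur with positive probability. This is the type of design simulated by Su and Wang, and it violates their conditions C2–C4. Here $G(t)$ is of order $t$, so (A4) holds with $r=1$. Although $\int_0d\Lambda_0/G=\infty$, so that the integrability condition of Woodroofe (1985) fails, Theorem 2(iv) gives efficient $\sqrt n$-estimation of $\Lambda_0(t)$.

*An unobserved initial period.* If $\tau_1>0$, Theorem 2(ii) still applies. The next result shows that part (iv) does not extend to this case, and that the intercept in (A2) cannot simply be dropped.

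**Proposition 2.** *Let $\tau_1>0$, let $K$ be bounded, and assume (A1).*

*(a) If $g(t)=(1,t)$, then for no $t\in[\tau_1,\tau]$ does $\Lambda(t)$ have a regular $\sqrt n$-consistent estimator.*

*(b) If $q=1$ and $g(t)=t$, then $\mu$ has no regular $\sqrt n$-consistent estimator.*

*Arbitrarily slow entry.* Assume (A1) and (A2). Suppose that $\inf_{t_0\le t\le\tau}Q(T\le t\le C)>0$ and that (A3) holds on $\{C>t_0\}$. Keep the subjects with $Z>t_0$ and replace $T$ by $T\vee t_0$. The reduced sample follows the same model and satisfies (A4). So $\gamma$ has a $\sqrt n$-consistent, asymptotically normal estimator however slowly $G$ leaves zero. We claim efficiency only for the reduced data in this case.

## 5. Conclusions and discussion

Left truncation does not prevent efficient estimation of the longitudinal component. With a random intercept, selection adds to the log-density of the random effects a term that is exponential in the intercept. The Gaussian part is quadratic, and the two can be separated from noisy measurements on survivors.

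This separation relies on the Gaussian model. We also assume $\beta_0\neq0$ and a Sobolev bound on $\lambda_0$, which Su and Wang do not. The restriction on $\beta_0$ is needed for Theorem 1 when $\tau_1>0$, since at $\beta_0=0$ the hazard before $\tau_1$ cancels from (2.1). We have not shown that the unregularized maximizer of the conditional likelihood is efficient, and we have not studied finite-sample performance.

## Appendix

The letter $L$ denotes a constant that may change from line to line, and $\lesssim$ denotes inequality up to such a constant. Estimators are held fixed inside $P$. Observing $D$ in addition to $O$ changes neither likelihood ratios in $\theta$ nor scores, so we condition on $D$ freely. Increasing $\kappa$ if necessary, we assume $1<\kappa<4r-1$ and put $\nu=2/(\kappa+1)$.

### A.1. The likelihood and its derivatives

For a multi-index $\alpha\in\mathbb N_0^q$ and $R>0$, put
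$$J_\alpha(h)=\int_0^\tau g^\alpha h,\qquad N_R(h)^2=\sum_\alpha\frac{R^{2|\alpha|}J_\alpha(h)^2}{\alpha!},\qquad\|h\|_G^2=\int_0^\tau h^2G,$$
$$|v|_R^2=|b|^2+N_R(h)^2+\|h\|_G^2,\qquad\|v\|_\sharp=|v|_R+\sup_{[\tau_1,\tau]}|h|.$$
Since $g$ is bounded, $N_R(h)\lesssim\int|h|$ and $|v|_R\lesssim\|v\|$.

It is convenient to view $v$ as a function on the disjoint union of $\{1,\dots,p\}$, $\mathbb N_0^q$ and $[\tau_1,\tau]$. Its values on the three parts are $b_i$, $(\sqrt2R)^{|\alpha|}J_\alpha(h)/\sqrt{\alpha!}$ and $h(u)$. Let $\omega$ be the finite measure given there by counting measure, the masses $2^{-|\alpha|}$, and Lebesgue measure. Let $\iota=1$ on the first two parts and $\iota(u)=1(T\le u)$ on the third. Then $|v|_R^2=\int v^2\,(P\iota)\,d\omega$. Set
$$\rho(v)=\int|v|\iota\,d\omega,\qquad\bar\rho(v)=\int|v|\,d\omega .$$
By the Cauchy–Schwarz inequality, $P\rho(v)^2\lesssim|v|_R^2$ and $\rho(v)\le\bar\rho(v)\lesssim\|v\|_{L^2(\omega)}\lesssim\|v\|_\sharp$.

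**Lemma A.1.** *Given $\eta>0$, the following holds for all large $R$, with $\mathcal E=Le^{\eta|W|^2}\ge1$. For $\theta\in\Theta$ and $1\le j\le3$, the $j$th derivative of $m_\theta$ in the directions $v_1,\dots,v_j$ has the form*
$$\int\mathcal K_\theta(x_1,\dots,x_j)\prod_iv_i(x_i)\,d\omega^j,\qquad|\mathcal K_\theta|\le\mathcal E\prod_i\iota(x_i).$$
*Moreover, $e_\theta(u)\le\mathcal E$ and $|\dot e_\theta(u)(v)|\le\mathcal E\rho(v)$, uniformly in $u$.*

*Proof.* For $t\in\{T,Z\}$,
$$F_h(t,\beta a)=\sum_\alpha J_\alpha(h)\frac{(\beta a)^\alpha}{\alpha!}-\int_t^\tau e^{\beta g(u)\cdot a}h(u)\,du .$$
This is an integral of $v$ against $\omega$, whose kernel at $\alpha$ is $(\sqrt2\beta a/R)^\alpha/\sqrt{\alpha!}$. Since $|z^\alpha|/\sqrt{\alpha!}\le e^{|z|^2/2}$, the whole kernel and its first three $\beta$-derivatives are bounded by $Le^{\eta'|a|^2}\iota$. Here $\eta'>0$ is as small as we wish when $R$ is large. The other terms in the log-integrands of (2.1) have derivatives bounded by $L(1+|a|^2+|W|^2)$.

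A derivative of the logarithm of an integral is a polynomial in expectations of products of such terms, taken under the normalized integrand. So it suffices to show, for small $\eta'$ and with $L$ independent of $\eta'$, that
$$E_\theta(e^{\eta'|A|^2}\mid O)\le Le^{L\eta'|W|^2},$$
together with the analogous bound, without $W$, for the integrand of $S_\theta(T)$.

The posterior density is proportional to $e^{-V}$. Since $F_\lambda$ is nonnegative and convex in $a$, the Hessian of $V$ is at least $L^{-1}$ times the identity. Also $V(a)\ge|a|^2/L-L$ and $V(0)\le L(1+|W|^2)$. The minimizer $a_*$ thus satisfies $|a_*|^2\le L(1+|W|^2)$. Integration by parts gives
$$L^{-1}E|A-a_*|^{2k+2}\le E\{|A-a_*|^{2k}(A-a_*)\cdot\nabla V(A)\}=(q+2k)E|A-a_*|^{2k}.$$
Hence $E|A-a_*|^{2k}\le L^kk!$, which proves the bound. The argument for $S_\theta(T)$ is the same. ∎

Given $D$, the density of $(Z,\Delta,W)$ is $p_\theta=e^{\ell_\theta}$. The dominating measure is Lebesgue measure in $W$, times Lebesgue measure on $[T,C]$ for $\Delta=1$ and a unit mass at $C$ for $\Delta=0$. From (2.1), $p_\theta\le Le^{-|W|^2/L}$ uniformly on $\Theta$. For any prescribed $k\ge4$ we may therefore choose $\eta$, and then $R$, so that
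$$P(\mathcal E^k\mid D)\lesssim1,\qquad P\{\mathcal E^k\Delta\xi(Z)\}\lesssim\int\xi G\quad\text{for all }\xi\ge0.\tag{A.1}$$
These bounds justify differentiation under the integral sign and give differentiability in quadratic mean along lines.

Let $y(u)=P\{1(T\le u\le Z)e_{\theta_0}(u)\}\lesssim G(u)$. Then $P\{\Delta\xi(Z)\}=\int\xi y\lambda_0$, $PBv=0$, and
$$I(v,v'):=P(Bv\,Bv')=\int\frac{hh'y}{\lambda_0}-P\ddot m_{\theta_0}(v,v'),\qquad\|Bv\|_2\lesssim|v|_R.\tag{A.2}$$

We also need two interpolation inequalities. Split $[\tau_1,\tau]$ at $\tau_1+x$ and use (A4) to get
$$\int_{\tau_1}^\tau|h|\lesssim x\|v\|+x^{(1-\kappa)/2}\|h\|_G,\qquad\int_{\tau_1}^\tau h^2\lesssim x\|v\|^2+x^{-\kappa}\|h\|_G^2 .$$
Take $x=(|v|_R/\|v\|)^\nu$, and use $\sup h^2\lesssim\|h\|_{L^2}\|h\|_{H^1}$ on $[\tau_1,\tau]$. This gives
$$\bar\rho(v)\lesssim|v|_R^{\nu}\|v\|^{1-\nu},\qquad\|v\|_\sharp\lesssim|v|_R^{\nu/4}\|v\|^{1-\nu/4}.\tag{A.3}$$

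### A.2. Lower bounds for the information

The next lemma replaces invertibility of the information operator.

**Lemma A.2.** *The following bounds hold uniformly in $v=(b,h)\in\mathcal H$.*

*(a) $|b|\lesssim\|Bv\|_2$.*

*(b) For every $R\ge1$ and $\epsilon\in(0,1)$ there is $R'$ with $|v|_R\lesssim\|Bv\|_2^{1-\epsilon}|v|_{R'}^{\epsilon}$.*

*(c) In the setting of Theorem 2(iii), $\|h\|_{L^2[t_0,t_1]}\lesssim\|Bv\|_2$.*

*(d) In the setting of Theorem 2(iv), $|v|_R\lesssim\|Bv\|_2$.*

*Proof.* Put $\delta=\|Bv\|_2$, and write $\beta,\sigma,\varphi$ for the true values.

*Step 1. Reduction to one design.* By (A3) and $C>T$, there are $t_*>\tau_1$ and a set $\mathcal D$ with $Q(\mathcal D)>0$ on which $K>q$, $C\ge t_*$ and $(X^\top X)^{-1}$ is bounded. Here $X$ has rows $g(s_j)^\top$. Fix a design in $\mathcal D$ with $P\{(Bv)^2\mid D\}\le\delta^2/Q(\mathcal D)$, and call its censoring time $t$. All constants below are uniform over $\mathcal D$.

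Let $H(a)=F_{\lambda_0}(t,\beta a)$, $U(a)=F_h(t,\beta a)$ and $f=\varphi e^{-H}$. On $\{\Delta=0\}$,
$$Bv=E\Big[\frac{b_{\sigma^2}}{2\sigma^2}\Big(\frac{|W-XA|^2}{\sigma^2}-K\Big)+\Phi(A)\Bigm|O\Big],$$
where
$$\Phi(a)=\pi(a)-b_\beta\,\partial_\beta F_{\lambda_0}(t,\beta a)-U(a).$$
The polynomial $\pi$, of degree at most two, is the derivative of $\log\varphi_{\mu,\Sigma}(a)-\log S_\theta(T)$ in the direction $v$.

Let $\hat A=(X^\top X)^{-1}X^\top W$. Then $\hat A-A\sim N(0,\Omega)$ with $\Omega=\sigma^2(X^\top X)^{-1}$. The quantities $\hat A-A$, $W-X\hat A$ and $(A,Y)$ are independent. Multiply $Bv$ by $(1-\Delta)(|W-X\hat A|^2/\sigma^2-K+q)$ and take the expectation given $D$. The result is $b_{\sigma^2}P(\Delta=0\mid D)(K-q)/\sigma^2$, so $|b_{\sigma^2}|\lesssim\delta$.

Suppose next that $E\{\hat\chi(\hat A)\mid A\}=\chi(A)$, and put $\|\hat\chi\|_D^2=E\{\hat\chi(\hat A)^2\mid D\}$. Multiplying $Bv$ by $(1-\Delta)\hat\chi(\hat A)$ gives
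$$\Big|\int\chi\Phi f\Big|\lesssim\delta\|\hat\chi\|_D.\tag{A.4}$$

*Step 2. Elimination of the hazard.* Let $\partial_1=\partial/\partial a_1$. Since $g_1\equiv1$, we have $(\partial_1-\beta)U=0$ and
$$\Psi:=(\partial_1-\beta)\Phi=(\partial_1-\beta)\pi-b_\beta H .$$
Take $\chi=-\partial_1\Psi-(\beta+\partial_1\log f)\Psi$. Integration by parts gives $\int\chi\Phi f=\int\Psi^2f$. There are no boundary terms, since $f\le\varphi$ and the other factors grow at most exponentially.

Let $|\pi|$ be the norm of the coefficient vector of $\pi$. As $\partial_1\log f=\partial_1\log\varphi-\beta H$, the function $\chi$ is a signed mixture of functions $a^\alpha e^{z\cdot a}$ with $|\alpha|\le3$ and $z$ bounded. The mixing measure has total variation $\lesssim|\pi|+|b_\beta|$. Each such function has the unbiased estimator $\partial_z^\alpha\exp(z\cdot\hat A-z^\top\Omega z/2)$, whose second moment is bounded. So (A.4) yields
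$$\int\Psi^2f\lesssim\delta(|\pi|+|b_\beta|).$$

Because $\beta\ne0$, the operator $\partial_1-\beta$ is invertible on polynomials of degree at most two, and $H$ is not a polynomial. The Gram matrix in $L^2(f)$ of $H$ and the monomials of degree at most two is therefore nonsingular. It is also continuous in $t\in[t_*,\tau]$. Hence $(|\pi|+|b_\beta|)^2\lesssim\int\Psi^2f$, and $|\pi|+|b_\beta|\lesssim\delta$.

The nonconstant coefficients of $\pi$ are the derivatives of the natural parameters $(\Sigma^{-1}\mu,-\Sigma^{-1}/2)$. They determine the remaining components of $b$ linearly. This proves (a).

*Step 3. Recovery of $U$.* By Step 2, (A.4) and $\|\chi\|_{L^2(f)}\le\|\hat\chi\|_D$,
$$\Big|\int\chi Uf\Big|\lesssim\delta\|\hat\chi\|_D.\tag{A.5}$$
For a power series $\chi=\sum\chi_\alpha a^\alpha$, put $[\chi]_\varrho^2=\sum\varrho^{2|\alpha|}\alpha!\,\chi_\alpha^2$. We claim that for polynomials of degree at most $k$, $k\ge1$,
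$$\|\hat\chi\|_D\le L^k[\chi]_1,\qquad[\chi]_1\le L^k\|\chi\|_{L^2(f)}.\tag{A.6}$$

For the first bound, take $\hat\chi=\exp(-\frac12\sum\Omega_{ij}\partial_i\partial_j)\chi$. On these polynomials each $\partial_i$ has operator norm at most $\sqrt k$ for $[\cdot]_1$, so $[\hat\chi]_1\le L^k[\chi]_1$. Since $\hat A$ is sub-Gaussian, $E(\hat A^{2\alpha}\mid D)\le L^{|\alpha|}\alpha!$. Summing over the monomials proves the bound.

For the second, the cone $\{a:\beta g(u)\cdot a\le0\text{ for all }u\}$ contains a nondegenerate cube $\mathcal C$, by (A2). On the cone, $H\le\Lambda_0(\tau)$, so $f\ge L^{-k}$ on $\sqrt k\,\mathcal C$. Expansion in the product Legendre basis of $\mathcal C$ shows that the squared coefficients of a polynomial of degree at most $k$ sum to at most $L^k$ times its squared $L^2(\mathcal C)$ norm. Apply this to $\chi(\sqrt k\,\cdot)$ and use $\alpha!\le k^{|\alpha|}$. This proves (A.6).

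Let $U_k$ be the Taylor polynomial of $U$ of degree $k$. The Gaussian moment bound gives $\|U-U_k\|_{L^2(\varphi)}\le(L/\varrho)^k[U]_\varrho$ for all large $\varrho$, with $L$ independent of $k$ and $\varrho$. Taking $\chi=U_k$ in (A.5) and using (A.6), we obtain
$$\|U_k\|_{L^2(f)}\le L^k\delta+(L/\varrho)^k[U]_\varrho .$$
Fix $\varrho_0\ge1$. For $\varrho\ge\varrho_0$ we have $[U]_{\varrho_0}\le\varrho_0^k[U_k]_1+(\varrho_0/\varrho)^k[U]_\varrho$. Therefore
$$[U]_{\varrho_0}\le(L\varrho_0)^k\big(\delta+\varrho^{-k}[U]_\varrho\big)\quad\text{for all }k\ge1 .$$
Choose $\varrho$ so large that $L\varrho_0\le\varrho^\epsilon$. Take the least $k\ge1$ with $\varrho^{-k}(\delta+[U]_\varrho)\le\delta$, or let $k\to\infty$ if $\delta=0$. This gives
$$[U]_{\varrho_0}\lesssim\delta^{1-\epsilon}(\delta+[U]_\varrho)^\epsilon .$$

Now $[U]_\varrho=N_{|\beta|\varrho}(h1_{[0,t]})$. Since $G(t)\ge G(t_*)>0$, we also have $N_R(h1_{(t,\tau]})\lesssim\|h\|_G$ for each $R$. Taking $\varrho_0$ and then $R'$ large, and using (A.2), we conclude that
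$$\Xi:=\delta+N_R(h1_{[0,t]})+\|U\|_{L^2(\varphi)}\lesssim\delta^{1-\epsilon}|v|_{R'}^\epsilon.\tag{A.7}$$

*Step 4. Recovery of $h$ after $\tau_1$.* The marginal hazard of $Y^*$ is $\lambda\bar e_\theta$, where
$$\bar e_\theta(u)=E_\theta\{e^{\beta g(u)\cdot A^*}\mid Y^*\ge u\}$$
is bounded above and away from zero. Let $j(u)$ be the derivative of $\log\{\lambda(u)\bar e_\theta(u)\}$ in the direction $v$.

The score of the reduced data $(D,Z,\Delta)$ is $E(Bv\mid D,Z,\Delta)$. It is also the integral of $j$ against the counting-process martingale of these data. Its variance is thus
$$\int j^2(u)P(T\le u\le Z)\lambda_0(u)\bar e_{\theta_0}(u)\,du\le\delta^2 .$$
Since $P(T\le u\le Z)\ge S_{\theta_0}(\tau)c_0G(u)$ for $u>\tau_1$, we get $\|j\|_G\lesssim\delta$.

Differentiating $\bar e_\theta$ shows that
$$|j(u)-h(u)/\lambda_0(u)|\lesssim|b|+\|F_h(u,\beta\,\cdot)\|_{L^2(\varphi)}\lesssim\Xi+\Big|\int_u^t|h|\Big|.$$
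Gronwall's inequality, applied from $t$ in both directions, gives $|h(u)|\lesssim|j(u)|+\Xi+\big|\int_u^t|j|\big|$. For $x$ between $u$ and $t$ we have $G(u)\lesssim G(x)$. Hence $\|h\|_G\lesssim\Xi$. Together with (a) and (A.7), this proves (b).

*Step 5. Proof of (c).* Let $\mathcal D'$ be a set of designs as in Theorem 2(iii), of positive probability. Compute $\hat A$ and $\Omega$ from the visits up to $t_0$, and shrink $\mathcal D'$ so that $\Omega$ is bounded. For general $\theta$, put $\hat e_\theta(u)=\exp\{\beta g(u)\cdot\hat A-\beta^2g(u)^\top\Omega g(u)/2\}$ and
$$\Upsilon_\theta=1_{\mathcal D'}\Big\{\Delta h(Z)1(t_0<Z\le t_1)-\int_{t_0}^{t_1}1(Z\ge u)\hat e_\theta(u)h(u)\lambda(u)\,du\Big\}.$$
Then $E_\theta\Upsilon_\theta=0$ for all $\theta$. Differentiating at $\theta_0$ in the direction $v$ gives
$$P(\Upsilon_{\theta_0}Bv)=\int_{t_0}^{t_1}h^2(u)P\{1_{\mathcal D'}1(Z\ge u)e^{\beta_0g(u)\cdot A}\}\,du+O\big(|b|\,\|h\|_{L^2[t_0,t_1]}\big).$$
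The weight in the integral is bounded away from zero, and $\|\Upsilon_{\theta_0}\|_2\lesssim\|h\|_{L^2[t_0,t_1]}$. So (c) follows from (a).

*Step 6. Proof of (d).* By (b), it suffices to show $|v|_{R'}\lesssim|v|_R$. This is clear if $G(0)>0$. Otherwise take an integer $l\ge\kappa/2$. Taylor's theorem near zero and boundedness of $g$ elsewhere give
$$\Big|g(u)^\alpha-\sum_{i<l}d_{\alpha i}u^i\Big|\le L^{|\alpha|+1}u^l,\qquad|d_{\alpha i}|\le L^{|\alpha|+1}.$$
By (A4), $\int u^l|h|\lesssim\|h\|_G$. Consider the two sequence norms that define $N_R$ and $N_{R'}$. In both, $(J_\alpha(h))_\alpha$ is within $L\|h\|_G$ of $(\sum_{i<l}d_{\alpha i}\int u^ih)_\alpha$. The latter lies in a fixed finite-dimensional space, on which the two norms are equivalent. Hence $N_{R'}(h)\lesssim N_R(h)+\|h\|_G$. ∎

### A.3. The preliminary estimator

The set $\Theta$ is compact when $\lambda$ carries the supremum norm, so a maximizer $\tilde\theta=\tilde\theta_1$ exists. Let $w=\tilde\theta-\theta_0$, with hazard component $w_\lambda$, and let $d_n=n^{-r/(2r+1)}$. Note that $\|w\|\lesssim1$.

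**Lemma A.3.** *For every $R$ and $\epsilon>0$, $|w|_R=O_p(d_n^{1-\epsilon})$. If $g$ is one-to-one on $[0,\tau_1]$, then $\sup_{[0,\tau]}|w_\lambda|\to0$ in probability.*

*Proof.* We may take $R$ large and $\epsilon$ small.

*Step 1. The Hellinger rate.* By Lemma A.1,
$$|p_\theta^{1/2}-p_{\theta'}^{1/2}|\lesssim\mathcal Ee^{-|W|^2/L}\big(|\gamma-\gamma'|+\|\lambda-\lambda'\|_\infty\big),$$
and the envelope is square integrable. A ball of $H^r$ has entropy $O(x^{-1/r})$ at radius $x$ in the supremum norm [Birman and Solomjak (1967)]. The Hellinger bracketing entropy of the model therefore has the same bound. Under this bound with $r>1/2$, the maximum likelihood estimator has Hellinger error $O_p(d_n)$ [Wong and Shen (1995), Theorem 2].

*Step 2. Identification.* Suppose that $\theta\in\Theta$ and $p_\theta=p_{\theta_0}$ almost everywhere. Fix a design in $\mathcal D$ at which this holds, with censoring time $t$. On $\{\Delta=0\}$, the law of $W-X\hat A$ gives $\sigma^2=\sigma_0^2$. Gaussian convolution is injective, so the law of $\hat A$ gives
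$$F_\lambda(t,\beta a)-F_{\lambda_0}(t,\beta_0a)=\log\frac{\varphi_{\mu,\Sigma}(a)\,S_{\theta_0}(T)}{\varphi_{\mu_0,\Sigma_0}(a)\,S_\theta(T)} .$$
As a function of $a_1$, the right side is a polynomial. The left side is a difference of positive multiples of $e^{\beta a_1}$ and $e^{\beta_0a_1}$. Since $\beta_0\ne0$, it follows that $\beta=\beta_0$ and that both sides vanish. Thus $\gamma=\gamma_0$ and $F_{\lambda-\lambda_0}(t,\cdot)=0$.

By (A4), the marginal hazards agree almost everywhere on $[\tau_1,\tau]$. On that interval,
$$|\lambda-\lambda_0|(u)\lesssim|\bar e_\theta-\bar e_{\theta_0}|(u)\lesssim\Big|\int_u^t|\lambda-\lambda_0|\Big|,$$
so $\lambda=\lambda_0$ there by Gronwall's inequality. Hence $F_{\lambda-\lambda_0}(\tau_1,\cdot)=0$ and $|\theta-\theta_0|_R=0$. If $g$ is one-to-one on $[0,\tau_1]$, uniqueness of Laplace transforms gives $\lambda=\lambda_0$ on all of $[0,\tau]$.

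Compactness of $\Theta$ and Step 1 now give $|w|_R\to0$ in probability, as well as the last assertion of the lemma.

*Step 3. The rate.* Put $l=\ell_{\tilde\theta}-\ell_{\theta_0}$ and $V_w=\mathcal E\{\Delta|w_\lambda(Z)|+\rho(w)\}$. Taylor's theorem and Lemma A.1 give $|l|\lesssim V_w$ and $|l-Bw|\lesssim V_w^2$. Every real $l$ satisfies $|l|\lesssim|e^{l/2}-1|+l^2$. By (A.1) and (A.3),
$$\|Bw\|_2\lesssim\|e^{l/2}-1\|_2+\|w\|_\sharp|w|_R\lesssim O_p(d_n)+|w|_R^{1+\nu/4}.$$
Lemma A.2(b) yields $|w|_R\lesssim O_p(d_n^{1-\epsilon})+|w|_R^{(1+\nu/4)(1-\epsilon)}$. The last exponent exceeds one and $|w|_R\to0$, so the last term can be absorbed into the left side. ∎

### A.4. Proofs of Theorems 1 and 2

Write $\hat I=\hat I_1$, $\tilde B=B_{\tilde\theta}$ and $\|v\|_n^2=I(v,v)+\|v\|^2/n$.

*Step 1. Choice of exponents.* By Lemma A.2(b), for every $R$ and $\epsilon>0$,
$$|v|_R\lesssim n^\epsilon\|v\|_n.\tag{A.8}$$
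The inequality $\kappa<4r-1$ is equivalent to $r(1+\nu)/(2r+1)>1/2$. So (A.3) and Lemma A.3 give a $\zeta>0$, depending only on $r$ and $\kappa$, such that for every $R$,
$$\|v\|_\sharp\lesssim n^{1/2-2\zeta}\|v\|_n,\qquad\|w\|_\sharp=O_p(n^{-2\zeta}),\qquad\bar\rho(w)|w|_R=O_p(n^{-1/2-2\zeta}).\tag{A.9}$$
Fix $0<\epsilon\le\zeta/3$. Choose $\eta$ and $R$ so that (A.1) holds with $k\ge\max(4,1/\epsilon)$. Then $\max_i\mathcal E(O_i)=O_p(n^\epsilon)$.

*Step 2. The estimated information.* Let
$$I^\flat(v,v')=\int hh'y/\tilde\lambda-P\ddot m_{\theta_0}(v,v').$$
We claim that, uniformly in $v$ and $v'$,
$$|(\hat I-I^\flat)(v,v')|\le O_p(1)\,|v|_R\big\{n^\epsilon\bar\rho(w)|v'|_R+n^{-1/2}\|v'\|_\sharp\big\}.\tag{A.10}$$

By the inequality of Daniels (1945), $\sup_u\mathbb P_1(T\le u)/G(u)$ exceeds $x\ge1$ with probability at most $1/x$. Thus, uniformly in $u$ and $v$,
$$\mathbb P_1\{\mathcal E1(T\le u)\}\le O_p(n^\epsilon)G(u),\qquad\mathbb P_1\{\mathcal E\rho(v)^2\}\le O_p(n^\epsilon)|v|_R^2 .$$
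By Lemma A.1, replacing $\tilde\theta$ with $\theta_0$ in $e_{\tilde\theta}$ and $\ddot m_{\tilde\theta}$ therefore costs at most the first term of (A.10).

It remains to replace $\mathbb P_1$ with $P$. The kernel $\mathcal K$ of $\ddot m_{\theta_0}$ satisfies $P\mathcal K(x,x')^2\lesssim P\iota(x)$. Taking expectations shows that
$$\iint\frac{\{(\mathbb P_1-P)\mathcal K(x,x')\}^2}{P\iota(x)}\,d\omega\,d\omega+\int_{\tau_1}^\tau\frac{[(\mathbb P_1-P)\{1(T\le u\le Z)e_{\theta_0}(u)\}]^2}{G(u)}\,du=O_p(n^{-1}).$$
The Cauchy–Schwarz inequality bounds the cost of this replacement by $O_p(n^{-1/2})|v|_R\|v'\|_{L^2(\omega)}$. This proves (A.10).

By (A.2), $|(I^\flat-I)(v,v')|\lesssim\|w\|_\sharp|v|_R|v'|_R$. Combining this with (A.8)–(A.10) gives
$$|(\hat I-I)(v,v')|\le O_p(n^{-\zeta})\|v\|_n\|v'\|_n.\tag{A.11}$$
In particular, the form in (3.1) is coercive with probability tending to one.

*Step 3. The estimated score.* Subtract $0=PBv=\int hy+P\dot m_{\theta_0}(v)$ from $P\tilde Bv=\int hy\lambda_0/\tilde\lambda+P\dot m_{\tilde\theta}(v)$. Taylor's theorem and Lemma A.1 give
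$$P\tilde Bv=-I^\flat(v,w)+O\big(P\{\mathcal E\rho(v)\rho(w)^2\}\big)=-I^\flat(v,w)+O\big(|v|_R|w|_R\bar\rho(w)\big).$$
By (A.8), (A.9) and (A.10) with $v'=w$,
$$|P\tilde Bv+\hat I(v,w)|\le O_p(n^{-1/2-\zeta})\|v\|_n.\tag{A.12}$$
Lemma A.1 and (A.1) also give
$$\|\tilde Bv-Bv\|_2\lesssim\|w\|_\sharp|v|_R\le O_p(n^{-\zeta})\|v\|_n,\qquad P(\tilde Bv)^4\lesssim\|v\|_\sharp^2|v|_R^2\lesssim n\|v\|_n^4.\tag{A.13}$$

*Step 4. Expansion of a linear functional.* For a continuous linear $c$, let $v_c$ solve $I(v_c,\cdot)+n^{-1}\langle v_c,\cdot\rangle=c$. Then
$$\|v_c\|_n=\|c\|_n^*:=\sup_v|c(v)|/\|v\|_n .$$
By (A.11), $\|\hat v_c-v_c\|_n\le O_p(n^{-\zeta})\|c\|_n^*$. Equation (3.1) and the definition of $\hat v_c$ give
$$c(\hat\theta_1-\theta_0)=\mathbb P_2\tilde B\hat v_c+\hat I(\hat v_c,w)+n^{-1}\langle\hat v_c,w\rangle .$$
Using (A.12) and $\|w\|\lesssim1$, we obtain, uniformly in $c$,
$$c(\hat\theta_1-\theta_0)=(\mathbb P_2-P)\tilde B\hat v_c+O(\|v_c\|/n)+O_p(n^{-1/2-\zeta})\|c\|_n^*.\tag{A.14}$$

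Let $c$ be differentiable. Then $\|c\|_n^*\le\|\psi_c\|_2$, and $v_c$ minimizes $\|Bv-\psi_c\|_2^2+\|v\|^2/n$. The minimum tends to zero, because $\psi_c$ lies in the closure of the range of $B$. Its square root is 1-Lipschitz in $\psi_c$, so the convergence is uniform over compact sets of influence functions. Hence
$$\|v_c\|=o(\sqrt n),\qquad\|\tilde B\hat v_c-\psi_c\|_2=o_p(1).\tag{A.15}$$

The function $\tilde B\hat v_c$ is determined by the first half of the sample. Chebyshev's inequality, applied conditionally on that half, turns (A.14) into
$$c(\hat\theta_1-\theta_0)=\mathbb P_2\psi_c+o_p(n^{-1/2}).$$
Exchanging the halves and averaging gives the expansion in Theorem 2(i). Moreover, $c(\hat v_c)=P(\psi_cB\hat v_c)\to P\psi_c^2$ in probability.

Lemma A.2(a) says that $b^\top I_{\rm eff}b=\inf_h\|B(b,h)\|_2^2$ is positive for $b\neq0$, and that each coordinate of $\gamma$ is differentiable. This proves Theorem 2(ii), and with it the consistency of $\hat\gamma$.

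*Step 5. Uniformity in time.* Suppose that a family of functionals $c_t$, indexed by a compact interval, satisfies
$$\|c_t\|_n^*\lesssim a_n,\qquad\|c_t-c_{t'}\|_n^*\lesssim a_n|t-t'|^{1/2}.\tag{A.16}$$
Put $f_t=\tilde B\hat v_{c_t}/a_n$. By (A.13), on events determined by the first half and of probability tending to one,
$$Pf_t^2\lesssim1,\qquad P(f_t-f_{t'})^2\lesssim|t-t'|,\qquad P(f_t-f_{t'})^4\lesssim n|t-t'|^2 .$$
The conditional fourth moment of $\sqrt n(\mathbb P_2-P)(f_t-f_{t'})$ is then $\lesssim|t-t'|^2$. By Kolmogorov's criterion, the continuous processes $\sqrt n(\mathbb P_2-P)f_t$ are asymptotically tight in the supremum norm.

For Theorem 1, take $c_t(v)=\int_0^th=J_0(h)-\int_t^\tau h$ on $[t_0,\tau]$. Since $G(t_0)>0$,
$$|c_t(v)|\lesssim|v|_R,\qquad|c_t(v)-c_{t'}(v)|\lesssim|t-t'|^{1/2}|v|_R .$$
By (A.8), condition (A.16) holds with $a_n=n^\epsilon$. Each term in (A.14) is then $O_p(n^{-1/2+\epsilon})$ uniformly in $t$, and the same is true for $\hat\theta_2$. Together with Lemma A.3, this proves Theorem 1.

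For Theorem 2(iv), use the same $c_t$. For Theorem 2(iii), use $c_t(v)=\int_{t_0}^th$. By Lemma A.2(d) and (c), respectively, these functionals are differentiable and $\|\psi_{c_t}-\psi_{c_{t'}}\|_2\lesssim|t-t'|^{1/2}$. So (A.16) holds with $a_n=1$, and the influence functions form a compact set. By (A.15), the last two terms of (A.14) are $o_p(n^{-1/2})$ uniformly in $t$. The normalized processes of both halves are therefore tight, and so is their average. Part (i) identifies the finite-dimensional limits. ∎

### A.5. Proofs of the propositions

*Proof of Proposition 1.* Conditions C1–C6 hold with any compact parameter set that has the truth in its interior and keeps $\sigma^2$ positive. Indeed, $A^*$ is bounded, its law is a regular exponential family, there are two visits, and $P(T=0,Z=2)>0$.

The posterior density implied by the modified likelihood is proportional to
$$\exp\Big[\Big(\vartheta+\beta\Delta+\frac{W_1+W_2}{\sigma^2}\Big)a-\frac{a^2}{\sigma^2}-e^{\beta a}\{\Lambda(Z)-\Lambda(T)\}\Big],\qquad0\le a\le1 .$$
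Write $\hat E^m$ for expectation under this density at the NPMMLE. Write $E^m_\vartheta$ for the same expectation at $\vartheta$ and the true $(\beta,\sigma^2,\Lambda)$. With $\mathbb P_n$ the empirical measure, the NPMMLE satisfies
$$\hat\Lambda(1)=\int_0^1\frac{d\,\mathbb P_n\{\Delta1(Z\le u)\}}{\mathbb P_n\{1(T<u\le Z)\hat E^me^{\hat\beta A}\}},\qquad\mathbb P_n\hat E^mA=E_{\hat\vartheta}A^*.\tag{A.17}$$
The second equation holds whenever $|\hat\vartheta|<1$.

Suppose that the NPMMLE of $(\beta,\sigma^2,\Lambda)$ is consistent. Pass to a subsequence along which the convergence is almost sure. At a fixed sample point, pass to a further subsequence with $\hat\vartheta\to\vartheta_*$. Near the truth, the posterior expectations in (A.17) are Lipschitz in the parameters, with constant $L(1+|W|)$. The uniform law of large numbers in $(u,\vartheta)$ therefore gives
$$1=\int_0^1\frac{y_0(u)}{y_{\vartheta_*}(u)}\,du,\qquad y_\vartheta(u)=P\{1(T=0,Z\ge u)E^m_\vartheta e^A\}.$$
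Here we used that only subjects with $T=0$ are at risk before time $1$, and that $E_0^m$ is their true posterior expectation. Since $y_\vartheta(u)$ is strictly increasing in $\vartheta$, we must have $\vartheta_*=0$. The second equation in (A.17) then applies for large $n$ and gives $P(E_0^mA)=1/2$.

Given $T=0$, the mean of $E_0^mA$ is exactly $1/2$. For $T=1$, let $k(a)=E(E_0^mA\mid A=a,T=1)$. Couple the data across values of $a$ by $W_j=a+\varepsilon_j$ and $Y=1+e^{-a}V$, with $V$ standard exponential. As $a$ increases, $W_1+W_2+\Delta$ strictly increases and $Z$ does not increase. Hence $k$ is strictly increasing.

If $A$ were uniform given $T=1$, the modified posterior would be exact, so $\int_0^1k=1/2$. The actual density of $A$ given $T=1$ is proportional to $\exp(-e^a)$, which is strictly decreasing. Therefore $E\{k(A)\mid T=1\}<1/2$. This gives $P(E_0^mA)<1/2$, a contradiction. ∎

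*Proof of Proposition 2.* Let $h$ be smooth with support in $(0,\tau_1)$, and let $b_\beta=b_{\sigma^2}=0$. Let $\pi_b$ be the derivative of $\log\varphi_{\mu,\Sigma}$ in the direction $b$. The score $Bv$ is the conditional expectation, given $O$, of $\pi_b(A)-F_h(\tau_1,\beta_0A)$ centered given $T$. Hence
$$\|Bv\|_2\lesssim\|\pi_b-F_h(\tau_1,\beta_0\,\cdot)\|_{L^2(\varphi)}.\tag{A.18}$$

(a) Suppose that $\Lambda(t)$ is differentiable. By (A.18) with $b=0$ and the Riesz theorem, there is $k\in L^2(\varphi)$ such that $\int h=\int k\,F_h(\tau_1,\beta_0\,\cdot)\,\varphi$ for all such $h$. Thus
$$\int k(a)e^{\beta_0(a_1+ua_2)}\varphi(a)\,da=1,\qquad0<u<\tau_1 .$$
The left side is entire in $u$. By the Riemann–Lebesgue lemma it tends to zero along the imaginary axis, a contradiction.

(b) Suppose that $k\in L^2(\varphi)$ is orthogonal to all the functions $F_h(\tau_1,\beta_0\,\cdot)$. Then the Laplace transform of $k\varphi$ vanishes on an interval, so $k=0$. These functions are therefore dense in $L^2(\varphi)$. With $b$ the unit direction for $\mu$, (A.18) gives $\inf_h\|B(b,h)\|_2=0$. So $\mu$ is not differentiable. ∎
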